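\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sT}{\mathcal{T}}

\title{Notes on the Low-Degree Threshold for Tensor PCA:\\ A Proof without Orthogonal Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kunisky, Wein, and Bandeira located, up to a constant factor, the signal strength at which the norm of the degree-$D$ likelihood ratio for tensor PCA begins to diverge. We give a short proof of both halves of their theorem from first principles, with better constants. The main step shows directly that, under additive Gaussian noise, the low-degree likelihood ratio is the Taylor polynomial of the likelihood ratio in the signal strength. A single identity, applied to two choices of test function, gives both this fact and the norm. Beyond calculus, the proof uses only the AM--GM, Jensen, and Cauchy--Schwarz inequalities.
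\end{abstract}

\tableofcontents

\section*{Overview}
\addcontentsline{toc}{section}{Overview}

In \emph{tensor PCA} \cite{RM14}, one must decide whether a rank-one signal $\lambda x^{\otimes p}$, with $x\in\{\pm1\}^n$, has been added to a tensor of Gaussian noise. For $p\ge3$, weaker signals appear to demand longer running times. The \emph{low-degree method} \cite{BHK19,HS17,HKP17,Hop18} measures this tradeoff through the norm of $L^{\le D}$, the projection of the likelihood ratio onto polynomials of degree at most $D$ (see \cite{Wei25} for a survey).

Sharpening estimates from \cite{HKP17,Hop18}, Kunisky, Wein, and Bandeira \cite[Theorem~3.3]{KWB19} proved that this norm passes from bounded to divergent as $\lambda$ crosses the scale $n^{-p/4}D^{(2-p)/4}$. This is the theorem we reprove, in both directions, for the full range of $D$, and including its explicit constants. We also reprove, for an arbitrary prior, the formula for $\|L^{\le D}\|$ on which it rests \cite[Theorem~2.6]{KWB19}. (Their result on spectral methods is logically independent of these two and is not treated here.)

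The original proof has three stages, and we replace each of them.
\begin{itemize}
\item \emph{The formula.} The original introduces the multivariate Hermite basis, quotes its orthonormality, computes each coefficient of $L$ from a separately proved Hermite identity, and resums over multi-indices. We differentiate the formula for a Gaussian shift and make two substitutions. No basis is chosen and no coefficient of $L$ is computed.
\item \emph{The upper bound.} The original quotes a subgaussian moment bound involving the gamma function, and controls ratios of consecutive terms by Gautschi's inequality. We bound each term directly, using AM--GM.
\item \emph{The lower bound.} The original counts paired index sequences and estimates the resulting binomial coefficient and factorials. We bias the signs and apply Cauchy--Schwarz.
\end{itemize}
Most of the saving is in the first stage, which becomes the proof of Theorem~\ref{thm:formula} below.

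The closest earlier argument is the generating function calculation in \cite[Section~2.3.3]{KWB19}, which we compare with ours in Section~\ref{sec:hermite}. The version of the formula for two fixed signals is recorded in \cite[Proposition~2.3]{BEH22} as implicit in that paper. Taylor truncations also describe the low-degree norm in Wishart models \cite{BKW20,BBK21} and in certain exponential families \cite{Kun21}. In particular, a truncation operator like our $\sT$ appears in \cite[Lemma~A.5]{BBK21}. In those works the truncation emerges from a calculation with orthogonal polynomials, whereas here it is the starting point. Hermite expansion is still the usual way to handle $L^{\le D}$ in Gaussian models (e.g., \cite[Section~2.5]{NW26}); see also \cite{DK26} for low-degree bounds through generating functions.

The individual devices we use are classical. Pairing a statistic with the parameter derivatives of a likelihood is the idea behind Bhattacharyya's variance bounds \cite{Bha46}, and the relation between these derivatives and orthogonal polynomials is well known \cite{Mor82,Jan97}. Comparing signs with Gaussians is the textbook proof of Khintchine's inequality. Our biased measure is a Riesz product, used as in the Hammersley--Chapman--Robbins bound \cite{CR51}, and the order of the moments it yields is known \cite{Hit93}. Our contribution is the shorter route to the theorem.

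Section~\ref{sec:ldlr} fixes notation, Section~\ref{sec:agn} proves the formula, and Section~\ref{sec:tensor} completes the proof for tensor PCA. Section~\ref{sec:more}, which the proof does not depend on, discusses the argument and identifies the exact constant in the threshold when $D\to\infty$ and $D=o(n)$.

\section{The Low-Degree Likelihood Ratio}\label{sec:ldlr}

Throughout, $\QQ=\sN(0,I_N)$ and $Z\sim\QQ$. For vectors in $\RR^N$ we write $u\cdot v$ and $|u|$. For functions in $L^2(\QQ)$ we write
\[
\langle f,g\rangle=\EE[f(Z)g(Z)],\qquad \|f\|^2=\langle f,f\rangle .
\]

\begin{definition}
Let $\PP$ be a distribution on $\RR^N$ with finite moments up to order $D$. Its \emph{low-degree likelihood ratio} $L^{\le D}$ is the unique polynomial of degree at most $D$ such that
\begin{equation}\label{eq:def}
\langle L^{\le D},f\rangle=\EE_{Y\sim\PP}\,f(Y)\qquad\text{for all polynomials $f$ of degree at most $D$.}
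\end{equation}
\end{definition}

\noindent
It exists and is unique because these polynomials form a finite-dimensional inner product space. If $L=d\PP/d\QQ$ lies in $L^2(\QQ)$, then $\PP$ has all moments by Cauchy--Schwarz, and the right side of \eqref{eq:def} is $\langle L,f\rangle$. In that case $L^{\le D}$ is the orthogonal projection of $L$, which is the definition in \cite{KWB19}.

\section{Additive Gaussian Noise}\label{sec:agn}

\subsection{The Model and the Formula}

\begin{definition}[Additive Gaussian noise]\label{def:agn}
Let the \emph{signal} $X$ be a random vector in $\RR^N$, independent of $Z$, with $\EE|X|^D<\infty$. The planted distribution $\PP$ is the law of $X+Z$, and the null distribution is $\QQ$.
\end{definition}

\noindent
The condition on $X$ says exactly that $\PP$ has finite moments up to order $D$, so it excludes no case in which $L^{\le D}$ is defined.

\begin{theorem}[{\cite[Theorem~2.6]{KWB19}}]\label{thm:formula}
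If $X^1$ and $X^2$ are independent copies of $X$, then
\[
\|L^{\le D}\|^2=\sum_{d=0}^D\frac{\EE\,(X^1\cdot X^2)^d}{d!}.
\]
\end{theorem}

The idea is that, when the signal is scaled by $t$, the mean of a degree-$D$ polynomial is itself a polynomial of degree at most $D$ in $t$. Such a statistic therefore cannot tell the likelihood ratio from its $D$th Taylor polynomial in $t$.

\subsection{Proof by Taylor Truncation}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The density of $Z+u$ with respect to $\QQ$ is $\ell_u(y)=\exp(u\cdot y-|u|^2/2)$. For a smooth function $\varphi$ of a real variable $t$, let $\sT[\varphi(t)]=\sum_{d=0}^D\varphi^{(d)}(0)/d!$ be its $D$th Taylor polynomial evaluated at $t=1$. Define
\[
K_u(y)=\sT[\ell_{tu}(y)]=\sT\big[e^{t\,u\cdot y}\,e^{-t^2|u|^2/2}\big].
\]
In the power series, each factor of $y$ comes with a factor of $t$, and so does each factor of $u$. Hence $K_u(y)$ is a polynomial of degree at most $D$ in $y$ and at most $D$ in $u$.

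Let $f$ be continuous with at most exponential growth, and apply $\sT$ to both sides of $\langle\ell_{tu},f\rangle=\EE f(Z+tu)$. We may differentiate under the integral on the left, since for $|t|\le1$ each $t$-derivative of $\ell_{tu}(y)f(y)$ is bounded by a $\QQ$-integrable function $Ce^{C|y|}$. This gives
\begin{equation}\label{eq:key}
\langle K_u,f\rangle=\sT\big[\EE f(Z+tu)\big].
\end{equation}

First, take $f$ in \eqref{eq:key} to be a polynomial of degree at most $D$. Then $\EE f(Z+tu)$ is a polynomial of degree at most $D$ in $t$, so $\sT$ just evaluates it at $t=1$:
\begin{equation}\label{eq:first}
\langle K_u,f\rangle=\EE f(Z+u)=\langle\ell_u,f\rangle .
\end{equation}
Averaging over $u=X$ and comparing with \eqref{eq:def} shows that $L^{\le D}=\EE_X K_X$.

Second, take $f=\ell_v$ in \eqref{eq:key}. Since $\ell_v(Z+tu)=e^{t\,u\cdot v}\ell_v(Z)$ and $\EE\,\ell_v(Z)=1$,
\begin{equation}\label{eq:second}
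\langle K_u,K_v\rangle\overset{\eqref{eq:first}}{=}\langle K_u,\ell_v\rangle=\sT\big[e^{t\,u\cdot v}\big]=\sum_{d=0}^D\frac{(u\cdot v)^d}{d!}.
\end{equation}
Averaging over $u=X^1$ and $v=X^2$ finishes the proof.
\end{proof}

\section{Application: The Spiked Tensor Model}\label{sec:tensor}

\begin{definition}[Rademacher spiked tensor]\label{def:tensor}
Let $p\ge2$ be an integer and let $\lambda>0$. In Definition~\ref{def:agn}, take $N=n^p$ and $X=\lambda x^{\otimes p}$, with $x$ uniform on $\{\pm1\}^n$. We denote the resulting low-degree likelihood ratio by $L_n^{\le D}$.
\end{definition}

The two constants that come out of our argument are
\[
a_p=e^{-1/2}(2/p)^{p/4},\qquad b_p=(2e/p)^{p/4}.
\]

\begin{theorem}[{\cite[Theorem~3.3]{KWB19}}, with improved constants]\label{thm:main}
Fix $p\ge2$ and any constants $0<A_p<a_p$ and $B_p>b_p$. Let $\lambda=\lambda(n)>0$, and let $D=D(n)$ be a positive integer.
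\begin{enumerate}
\item[(i)] Whenever $\lambda\le A_p\,n^{-p/4}D^{(2-p)/4}$, we have $\|L_n^{\le D}\|^2\le(1-A_p^2/a_p^2)^{-1}=O(1)$.
\item[(ii)] Suppose that $D\to\infty$, and that $D\le 2n/p$ and $\lambda\ge B_p\,n^{-p/4}D^{(2-p)/4}$ for all large $n$. Then $\|L_n^{\le D}\|\to\infty$.
\end{enumerate}
\end{theorem}

\noindent
The values given in \cite{KWB19} are $A_p=2^{-1/2}p^{-p/4-1/2}$ and $B_p=\sqrt2\,e^{p/2}p^{-p/4}$. Both are covered, because for them
\[
A_p^2/a_p^2=\frac{e}{2^{p/2+1}\,p}\le\frac e8<1,\qquad B_p^2/b_p^2=2(e/2)^{p/2}>1.
\]
Taking $D\approx n^\delta$ places the transition at $\lambda\approx n^{-p/4-\delta(p-2)/4}$, which matches known subexponential-time algorithms up to logarithmic factors (e.g., \cite{WEM19}). Part~(ii) is a statement about the norm only. Polynomials that actually separate the two distributions are constructed in \cite{Li25} and \cite[Appendix~C]{BW26}.

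For independent spikes $x^1,x^2$, the products $s_i=x^1_ix^2_i$ are independent uniform signs, and $X^1\cdot X^2=\lambda^2S^p$ with $S=s_1+\dots+s_n$. Theorem~\ref{thm:formula} thus reads
\begin{equation}\label{eq:sum}
\|L_n^{\le D}\|^2=1+\sum_{d=1}^D T_d,\qquad T_d=\frac{\lambda^{2d}\,\EE S^{pd}}{d!}.
\end{equation}
By symmetry $T_d=0$ when $pd$ is odd, so all terms are nonnegative. We will use $(d/e)^d\le d!\le d^d$, where the first inequality follows from $e^d\ge d^d/d!$.

\subsection{Proof of Theorem~\ref{thm:main}: Boundedness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
A uniform sign and a standard Gaussian both have vanishing odd moments, and the even moments of the Gaussian are at least $1$. Expanding $S^{2k}$ into monomials, we see that its mean can only increase when the $s_i$ are replaced by independent standard Gaussians. Therefore
\begin{equation}\label{eq:upper}
\EE S^{2k}\le n^k\cdot1\cdot3\cdots(2k-1)\le(nk)^k,
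\end{equation}
where the last step is AM--GM. For $1\le d\le D$ with $pd$ even, take $k=pd/2$ to get
\[
T_d\le\lambda^{2d}\Big(\frac{npd}{2}\Big)^{pd/2}\Big(\frac ed\Big)^d
=\Big(\frac{\lambda^2n^{p/2}d^{p/2-1}}{a_p^2}\Big)^d
\le\Big(\frac{A_p^2}{a_p^2}\Big)^d .
\]
Summing this geometric series in \eqref{eq:sum} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Divergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For an integer $1\le k\le n$, let $w=\prod_{i=1}^n\big(1+s_i\sqrt{k/n}\big)\ge0$. By independence, $\EE w=1$, $\EE[wS]=\sqrt{nk}$, and $\EE w^2=(1+k/n)^n\le e^k$. Jensen's inequality for the probability density $w$, followed by Cauchy--Schwarz, gives
\begin{equation}\label{eq:lower}
(nk)^k=\big(\EE[wS]\big)^{2k}\le\big(\EE[w|S|^k]\big)^2\le e^k\,\EE S^{2k}.
\end{equation}
Let $n$ be large and let $d$ be the even element of $\{D-1,D\}$. Then $k=pd/2$ lies between $1$ and $n$, so
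\[
\|L_n^{\le D}\|^2\ge T_d\ge\frac{\lambda^{2d}}{d^d}\Big(\frac{npd}{2e}\Big)^{pd/2}
=\Big(\frac{\lambda^2n^{p/2}d^{p/2-1}}{b_p^2}\Big)^d
\ge\bigg(\frac{B_p^2}{b_p^2}\Big(\frac dD\Big)^{p/2-1}\bigg)^d .
\]
The right side tends to infinity, since $B_p>b_p$, $d/D\to1$, and $d\to\infty$.
\end{proof}

\section{More on the Argument}\label{sec:more}

\subsection{Connection to Hermite Polynomials}\label{sec:hermite}

For $u\ne0$, the coefficient of $t^d$ in $\ell_{tu}(y)$ is $|u|^dh_d(u\cdot y/|u|)/d!$, where $h_d$ is the $d$th Hermite polynomial. So $K_u$ is, as it must be, the polynomial that the generating function produces in \cite[Section~2.3.3]{KWB19}. The two proofs differ in what they need to know about it.

The earlier proof needs the generating function identity to recognize the coefficients. It then needs the orthogonality of the Hermite basis to recognize the projection, and the norms of the basis elements and the multinomial theorem to evaluate $\|L^{\le D}\|$. Our proof needs only the degree of $K_u$, which can be read off from its definition. The projection property \eqref{eq:first} and the inner product \eqref{eq:second} are then two instances of \eqref{eq:key}.

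This also accounts for an observation in \cite[Remark~2.7]{KWB19}: projecting $L$ has the effect of truncating the exponential series in $\|L\|^2=\EE\exp(X^1\cdot X^2)$, although the two operations look different. By \eqref{eq:first}, projecting $\ell_{tu}(y)$ in the variable $y$ and truncating it in the variable $t$ give the same function.

\subsection{Extension: The Exact Constant}

For sublinear degree, the gap between $a_p$ and $b_p$ can be closed at the price of using Stirling's formula.

\begin{proposition}\label{prop:sharp}
Let $C_p=e^{-1/2}(e/p)^{p/4}$. The conclusion $\|L_n^{\le D}\|=O(1)$ of Theorem~\ref{thm:main}(i) holds for every constant $0<A_p<C_p$. If $D=o(n)$, then Theorem~\ref{thm:main}(ii) holds for every constant $B_p>C_p$.
\end{proposition}

\noindent
The proof is in Appendix~\ref{app:sharp}. For $p=2$ the critical value is $\lambda=1/\sqrt{2n}$, in agreement with the spiked Wigner threshold of \cite[Section~3.2]{KWB19}.

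\appendix

\section{Proof of the Exact Constant}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $(2k-1)!!=1\cdot3\cdots(2k-1)=(2k)!/(2^kk!)$. The series $\EE e^{tS}=(\cosh t)^n$ dominates $(1+t^2/2)^n$ coefficient by coefficient. Comparing coefficients of $t^{2k}$ recovers the pairing bound of \cite[Section~3.1.2]{KWB19}: for $k\le n$,
\begin{equation}\label{eq:pairs}
\EE S^{2k}\ge\binom nk\frac{(2k)!}{2^k}\ge\Big(1-\frac kn\Big)^k n^k\,(2k-1)!!.
\end{equation}
Let $\asymp$ denote equality up to absolute constant factors. Stirling's formula gives $(2k-1)!!\asymp(2k/e)^k$ and $d!\asymp\sqrt d\,(d/e)^d$ for all $k,d\ge1$. Hence, when $2k=pd$,
\[
G_d:=\frac{\lambda^{2d}n^k(2k-1)!!}{d!}\asymp\frac1{\sqrt d}\Big(\frac{\lambda^2n^{p/2}d^{p/2-1}}{C_p^2}\Big)^d .
\]

Under the hypothesis of (i), the first inequality in \eqref{eq:upper} gives $T_d\le G_d=O\big((A_p/C_p)^{2d}\big)$ for every nonzero term of \eqref{eq:sum}. The sum is therefore bounded when $A_p<C_p$.

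Under the hypotheses of (ii), let $d$ be the even element of $\{D-1,D\}$. By \eqref{eq:pairs}, for an absolute constant $c>0$ and all large $n$,
\[
T_d\ge\Big(1-\frac{pd}{2n}\Big)^{pd/2}G_d
\ge\frac{c}{\sqrt d}\bigg(\frac{B_p^2}{C_p^2}\Big(1-\frac{pd}{2n}\Big)^{p/2}\Big(\frac dD\Big)^{p/2-1}\bigg)^d .
\]
If $D=o(n)$, the base of this power tends to $B_p^2/C_p^2>1$. Since $d\to\infty$, it follows that $T_d\to\infty$.
\end{proof}

\end{document}
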